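\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\mean}{mean}

\title{The sample complexity of Schr\"odinger bridges\\ from data to a known density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples of the initial distribution are needed to learn a Schr\"odinger bridge in $\R^d$ when the terminal distribution is known analytically. For well-conditioned log-concave marginals, noise variance $\sigma^2$, and accuracy $\varepsilon$ in relative entropy on path space, the answer is $d^{\Theta(\sigma^{-2}\log(d/\varepsilon))}$, as long as the exponent is at most a small power of $d$. So quasi-polynomially many samples suffice, although plug-in estimation needs exponentially many, and no method succeeds with polynomially many. The quasi-polynomial upper bound extends to non-smooth, singular and multimodal initial distributions. It rests on a new metric entropy bound for log-Laplace transforms, which we prove by a squeezing argument along stochastic localization.
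\end{abstract}

\section{Introduction}\label{sec:1}

Write $\mathbb{W}^d=C([0,1],\R^d)$ and fix $\sigma\in(0,1]$. Given probability measures $\mu_0,\mu_1$ on $\R^d$, let $P$ be the law on $\mathbb{W}^d$ of $X_0+\sigma W$, where $X_0\sim\mu_0$ and $W$ is an independent Brownian motion. The Schr\"odinger bridge is the minimizer $P^*$ of
\begin{equation}\tag{S}
 \inf\{H(Q|P):\ Q_0=\mu_0,\ Q_1=\mu_1\},
\end{equation}
where $H$ is the relative entropy and $Q_t$ is the marginal of $Q$ at time $t$. We study the estimation of $P^*$ when the density of $\mu_1$ is known and $\mu_0$ is seen only through $n$ independent samples.

The problem goes back to Schr\"odinger's question about the most likely evolution of a cloud of Brownian particles; see L\'eonard \cite{leo} for a survey. Its solution is obtained from $P$ by adding a feedback control. In applications one learns this control and then uses it to steer new points, drawn from $\mu_0$, to $\mu_1$.

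Numerical methods differ in what they assume about the marginals. Chen et al.~\cite{cgp} work with two known densities, and De Bortoli et al.~\cite{deb} with two samples. Nakano \cite{nak} observed that the mixed case, where $\mu_0$ is easy to sample and $\mu_1$ is given analytically, had been left out. For it he proposed a neural SDE with a kernel penalty, and he proved that nearly optimal controls converge to the bridge as the penalty grows. Further algorithms for this \emph{data-to-energy} case are given by Liu et al.~\cite{asbs} and by Tamogashev and Malkin \cite{tam}. Neural methods are meant for large $d$, so one would like to know whether the mixed case can be solved at all when $d$ is large.

Existing statistical theory does not decide this. The rates of Genevay et al.~\cite{gen} and of Mena and Niles-Weed \cite{men} are parametric in $n$, with constants exponential in $d$. Those of Rigollet and Stromme \cite{rig} are dimension-free but exponential in the squared diameter of the supports, which is of order $d$ for isotropic data. The bounds on path space of Pooladian and Niles-Weed \cite{poo} are exponential in an intrinsic dimension. Recent work on Schr\"odinger potentials relies on a prescribed hypothesis class \cite{bel} or on a low-dimensional data model \cite{pat}. For optimal transport maps between log-concave measures, Divol et al.~\cite{div} obtain the rate $n^{-2/d}$ up to logarithms.

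In the present paper we show that, for well-conditioned log-concave marginals, the number $n^*$ of samples needed for accuracy $\varepsilon$ satisfies, in the worst case,
\begin{equation}\label{eq:main}
 \log n^*\asymp\sigma^{-2}\,\log d\,\log(d/\varepsilon)
\end{equation}
whenever $d$ is large, $\varepsilon\le10^{-4}$ and $\sigma^{-2}\log(d/\varepsilon)\le d^{1/10}$. For fixed $\sigma$ and $\varepsilon$ this says $n^*=d^{\Theta(\log d)}$. The lower bound holds for every method, so no solver that sees $\mu_0$ only through samples can run in polynomial time. The upper bound is far below what the obvious approaches give. The bridge that starts from the empirical measure needs $e^{cd}$ samples, and estimating $\mu_0$ itself needs $\exp(d^{c})$. A quasi-polynomial bound also holds when $\mu_0$ is a mixture of polynomially many strongly log-concave components, which may be non-smooth, singular and far apart.

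The main step is Theorem \ref{thm:entropy}. It bounds the metric entropy of log-Laplace transforms by $d^{O(\log(d/\delta))}$ at scale $\delta$. The closest earlier results are those of Gatmiry et al.~\cite{gkl} and Chen et al.~\cite{cks}, who approximate scores of Gaussian mixtures by piecewise polynomials. The components there are Gaussian or, in \cite{gkl}, Gaussian convolutions of measures in balls of constant radius. Our components range over a nonparametric class of measures of radius $\sqrt d$. Also, we do not approximate from one linear space. The space used at each scale depends on the approximation found at the previous scale. We take this idea from the squeezing argument for attractors of dissipative equations \cite{efnt}, and apply it along Eldan's stochastic localization \cite{eld}. The lower bound uses the planting technique for random Gibbs measures \cite{aco}.

The upper bound counts samples only. Our estimator searches a large finite family, and we do not prove that it can be computed in quasi-polynomial time.

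Section \ref{sec:2} proves the entropy bound. Section \ref{sec:3} states the main theorem and describes the estimator. Section \ref{sec:4} constructs hard examples, and Section \ref{sec:5} contains the proof of the main theorem.

We use the following notation. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. The standard Gaussian measure on $\R^d$ is $\gamma$, and $\Phi$ is the standard normal distribution function. We put $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, so that Pinsker's inequality reads $\TV^2\le H/2$. The norm of a square integrable random vector is $\|\cdot\|$, and Jacobian matrices inside $L^2$ norms carry the Hilbert--Schmidt norm. A probability measure $e^{-U}dx$ is \emph{$\kappa$-strongly log-concave} if $U-|x|^2/(2\kappa)$ is convex.

\section{Metric entropy of log-Laplace transforms}\label{sec:2}

For a probability measure $\nu$ on $\R^d$ put $\Lambda_\nu(y)=\log\int e^{x\cdot y}\nu(dx)$. If $\Lambda_\nu$ is finite everywhere and $\varphi:\R^d\to\R$ is convex, let $\nu^\varphi$ be the probability measure proportional to $e^{-\varphi}\nu$.

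\begin{defn}
We call $\nu$ \emph{$\kappa$-stable} if $\Lambda_\nu$ is finite everywhere and the covariance matrix of $\nu^\varphi$ is at most $\kappa I$ for every convex $\varphi:\R^d\to\R$.
\end{defn}

This property passes from $\nu$ to $\nu^\varphi$. By the Brascamp--Lieb inequality, it holds for every $\kappa$-strongly log-concave measure on $\R^d$ or on an affine subspace. It also holds for every measure carried by a ball of radius $\sqrt\kappa$.

\begin{lem}\label{lem:mean}
If $\nu$ is $\kappa$-stable, then for every probability measure $\nu'$,
\begin{equation}\label{eq:subg}
 |\mean\nu'-\mean\nu|^2\le2\kappa H(\nu'|\nu),\qquad
 \int|x-\mean\nu|^4\,\nu(dx)\le C\kappa^2d^2 .
\end{equation}
If moreover $K\ge\max\{2,\kappa,\int|x|^2d\nu\}$ and $\varphi$ is convex and $C^1$ with $|\nabla\varphi(x)|\le K(1+|x|)$, then $|\mean\nu^\varphi|\le K^C$.
\end{lem}

\begin{proof}
Since $\nabla^2\Lambda_\nu\le\kappa I$, we have $\Lambda_\nu(y)\le y\cdot\mean\nu+\kappa|y|^2/2$. The variational formula for $H$ gives the first inequality, and the sub-Gaussian moment bound for each coordinate gives the second. Put $z=\mean\nu^\varphi$. By Jensen's inequality and convexity,
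\[
 H(\nu^\varphi|\nu)\le\int\varphi\,d\nu-\varphi(z)
 \le\int(\varphi-\varphi(0))\,d\nu+K|z|\le2K^2+K|z| .
\]
Together with \eqref{eq:subg}, this bounds $|z|$.
\end{proof}

\begin{thm}\label{thm:entropy}
Let $\kappa_0,\kappa_1\ge1$, $R\ge\sqrt d$ and $\delta\in(0,1]$. Let $\mu$ be the image of $\gamma$ under a $\sqrt{\kappa_1}$-Lipschitz map $S:\R^d\to\R^d$, and suppose $\int|y|^2d\mu\le R^2$. Let $\mathcal T$ be the set of $\kappa_0$-stable measures $\nu$ with $|\mean\nu|\le R$. Then there is a finite set $\mathcal N\subset\mathcal T$ such that
\[
 \sup_{\nu\in\mathcal T}\min_{\nu'\in\mathcal N}
 \|\nabla\Lambda_\nu-\nabla\Lambda_{\nu'}\|_{L^2(\mu)}\le\delta,
 \qquad
 \log|\mathcal N|\le(2d)^{C\kappa_0\kappa_1\log(2\kappa_0R/\delta)} .
\]
\end{thm}

\begin{proof}
Replace $x$ by $x/\sqrt{\kappa_0}$ and $y$ by $\sqrt{\kappa_0}\,y$, and accordingly $(R,\delta)$ by $(\sqrt{\kappa_0}R,\delta/\sqrt{\kappa_0})$. We may then assume that $\kappa_0=1$ and that $S$ is $\ell$-Lipschitz, where $\ell^2\ge1$ is the original product $\kappa_0\kappa_1$.

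Step (i). We attach a diffusion to each $\nu\in\mathcal T$. For $t\in[0,1]$ put
\[
 \Lambda(t,y)=\log\int e^{x\cdot y-t|x|^2/2}\nu(dx),\qquad
 \nu_{t,y}(dx)=e^{x\cdot y-t|x|^2/2-\Lambda(t,y)}\nu(dx).
\]
Then $a=\nabla_y\Lambda$ is the mean of $\nu_{t,y}$, and $\nabla a$ is its covariance. As $e^\Lambda$ solves the backward heat equation,
\begin{equation}\label{eq:burgers}
 \partial_ta+\tfrac12\Delta a+(\nabla a)a=0,\qquad 0\le\nabla a\le I .
\end{equation}
Let $Y$ be the strong solution of
\[
 dY_t=a(t,Y_t)\,dt+dW_t,\qquad Y_0\sim\mu,
\]
and let $p_t$ be the law of $Y_t$. The same $Y_0$ and $W$ are used for all $\nu$. Objects attached to $\nu'$ and $\nu''$ carry the corresponding primes.

The process $Y$ is the Doob transform of Brownian motion by $e^\Lambda$. Its transition density from $(t,y)$ to time $t+s$ is therefore
\begin{equation}\label{eq:kernel}
 w\mapsto(2\pi s)^{-d/2}\exp\Big(-\frac{|w-y|^2}{2s}+\Lambda(t+s,w)-\Lambda(t,y)\Big).
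\end{equation}
This is the density of $y+sX+\sqrt s\,\xi$, where $X\sim\nu_{t,y}$ and $\xi\sim\gamma$ are independent.

In particular $Y_t$ may be represented as $Y_0+tX+\sqrt t\,\xi$, with $X\sim\nu_{0,Y_0}$ given $Y_0$. In this representation $a(t,Y_t)=\E[X|Y_0,Y_t]$. Since $\|X\|\le\|a(0,Y_0)\|+\sqrt d\le3R$, we get
\begin{equation}\label{eq:apriori}
 \|Y_t\|\le5R,\qquad\|a(t,Y_t)\|\le3R .
\end{equation}

Step (ii). We show that $p_t$ is the image of $\gamma\otimes\gamma$ under a $7\ell$-Lipschitz map $S_t:\R^{2d}\to\R^d$. This is the heat flow construction of Kim and Milman \cite{kim}, with a parameter.

Fix $y$, take $X\sim\nu_{0,y}$, and put $Z_r=rX+\xi$ for $r\in[0,1]$. The law of $Z_r$ solves the continuity equation with velocity
\[
 \E[X|Z_r=z]=a(r^2,y+rz).
\]
This field is Lipschitz in $z$. Hence the law of $Z_r$ is the image of $\gamma$ under its flow $\xi\mapsto z_r(y,\xi)$; see \cite[Proposition 8.1.8]{ags}. By Gronwall's lemma,
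\[
 |z_r(y,\xi)-z_r(\tilde y,\tilde\xi)|\le e\,(|y-\tilde y|+|\xi-\tilde\xi|).
\]
So $S_t(\zeta,\xi)=S(\zeta)+\sqrt t\,z_{\sqrt t}(S(\zeta),\xi)$ has the required properties.

Let $\Pi$ be the orthogonal projection of $L^2(\gamma\otimes\gamma;\R^d)$ onto the polynomial maps of degree at most $q$. Its rank is at most $M:=d(2d+1)^q$. The Hermite expansion of each component gives, for every $C^1$ vector field $f$ with $f,\nabla f\in L^2(p_t)$,
\begin{equation}\label{eq:jackson}
 \|(I-\Pi)(f\circ S_t)\|\le7\ell\,q^{-1/2}\,\|\nabla f\|_{L^2(p_t)} .
\end{equation}
We choose
\[
 J=200+\lceil\log_2(16R/\delta)\rceil,\qquad\tau=1/J,\qquad t_j=j\tau,\qquad q=\lceil10^6\ell^2J\rceil .
\]

Step (iii). We compare two measures $\nu,\nu'\in\mathcal T$. Put $v=a-a'$ and
\[
 g(t)=\|v(t,Y_t)\|,\qquad D(\nu,\nu')=\max_{0\le j\le J}2^{-j}g(t_j).
\]
Here $Y$ belongs to the first argument, so $D$ need not be symmetric. We have
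\begin{equation}\label{eq:D}
 \|\nabla\Lambda_\nu-\nabla\Lambda_{\nu'}\|_{L^2(\mu)}=g(0)\le D(\nu,\nu'),\qquad g(t)\le16R .
\end{equation}
The last bound follows from \eqref{eq:apriori} and $|a'(t,Y_t)|\le|a'(t,Y'_t)|+|Y_t-Y'_t|$.

We claim that if $D(\nu,\nu')\le r$, then for $0\le j<J$,
\begin{equation}\label{eq:squeeze}
 \|(I-\Pi)(v(t_j,\cdot)\circ S_{t_j})\|\le\frac{2^jr}{20},\qquad
 \|Y_{t_j}-Y'_{t_j}\|\le\frac{2^jr}{10}.
\end{equation}
By It\^o's formula and \eqref{eq:burgers} for $a$ and $a'$,
\begin{equation}\label{eq:ito}
 dv(t,Y_t)=-\big((\nabla a')v\big)(t,Y_t)\,dt+\nabla v(t,Y_t)\,dW_t .
\end{equation}
The stochastic integral is a square integrable martingale, because $\nabla v$ is bounded. It follows that $\frac{d}{dt}g^2\ge-2g^2$, and so $g(s)\le3g(t)$ for $0\le s\le t\le1$. Put
\[
 f(y)=\E[v(t_{j+1},Y_{t_{j+1}})\,|\,Y_{t_j}=y].
\]
Integrating \eqref{eq:ito} over $[t_j,t_{j+1}]$ and conditioning, we find
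\[
 \|v(t_j,\cdot)-f\|_{L^2(p_{t_j})}\le3\tau g(t_{j+1}).
\]
For $s=\tau$, the logarithmic gradient of \eqref{eq:kernel} with respect to $y$ is $(w-y)/\tau-a(t,y)$. Under \eqref{eq:kernel} this vector is centered, with covariance at most $\tau^{-2}(\tau+\tau^2)I\le(2/\tau)I$. Differentiate under the integral and apply the Cauchy--Schwarz inequality to each component of $f$. This gives
\[
 \|\nabla f\|_{L^2(p_{t_j})}\le\sqrt{2/\tau}\;g(t_{j+1}).
\]
By \eqref{eq:jackson}, the first norm in \eqref{eq:squeeze} is therefore at most
\[
 \Big(3\tau+7\ell\sqrt{2/(\tau q)}\Big)2^{j+1}r\le(0.015+0.01)\,2^{j+1}r=\frac{2^jr}{20}.
\]
For the second norm, $\frac{d}{dt}(Y_t-Y'_t)=v(t,Y_t)+a'(t,Y_t)-a'(t,Y'_t)$. Gronwall's lemma yields
\[
 \|Y_{t_j}-Y'_{t_j}\|\le3\int_0^{t_j}g(s)\,ds\le9\tau\sum_{i=1}^jg(t_i)\le18\tau\,2^jr ,
\]
and the claim follows.

Step (iv). Put $B(\nu,r)=\{\nu'\in\mathcal T:D(\nu,\nu')\le r\}$. We show that if $r\ge2^{1-J}\cdot16R$, then $B(\nu,r)$ is covered by $17^{MJ}$ sets $B(\nu',r/2)$ with $\nu'\in\mathcal T$.

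For $\nu'\in B(\nu,r)$ and $j<J$, the polynomial $\Pi((a-a')(t_j,\cdot)\circ S_{t_j})$ lies in a Euclidean ball of radius $2^jr$ and dimension at most $M$. The map $S_{t_j}$ here is that of the center $\nu$. Divide this ball into at most $17^M$ cells of diameter at most $2^jr/4$. Sort the measures in $B(\nu,r)$ by the $J$ cells that they occupy. There are at most $17^{MJ}$ classes.

Let $\nu'$ and $\nu''$ lie in the same class. By the first bound in \eqref{eq:squeeze}, applied to both of them,
\[
 \|(a'-a'')(t_j,Y_{t_j})\|\le\Big(\frac14+\frac2{20}\Big)2^jr,\qquad j<J .
\]
The field $a'-a''$ is $1$-Lipschitz by \eqref{eq:burgers}. So the second bound in \eqref{eq:squeeze} lets us replace $Y$ by $Y'$:
\[
 \|(a'-a'')(t_j,Y'_{t_j})\|\le\Big(\frac14+\frac2{20}+\frac1{10}\Big)2^jr\le\frac{2^jr}{2}.
\]
For $j=J$ the left side is at most $16R\le2^Jr/2$ by \eqref{eq:D}. Thus $D(\nu',\nu'')\le r/2$, and one representative from each class gives the covering.

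By \eqref{eq:D}, $\mathcal T=B(\nu,16R)$ for any $\nu\in\mathcal T$. Applying the covering $J$ times, we cover $\mathcal T$ by $17^{MJ^2}$ sets of radius $2^{-J}\cdot16R\le\delta$. Let $\mathcal N$ consist of their centers. The approximation property follows from \eqref{eq:D}, and $MJ^2\log17\le(2d)^{C\ell^2\log(2R/\delta)}$.
\end{proof}

\section{Sample-based approximate bridges}\label{sec:3}

\subsection{Reduction to convex potentials}

Fix $\kappa,b\ge1$, an integer $m\ge1$, and $R\ge\sqrt d$. We impose the following conditions.
\begin{enumerate}
\item[(A1)] $\mu_0$ is a convex combination of $m$ measures, each of which is $\kappa$-stable and has second moment at most $R^2$.
\item[(A2)] $\mu_1$ has second moment at most $R^2$ and a density $\rho_1$ with $b^{-1}e^{-V}\le\rho_1\le be^{-V}$. Here $V:\R^d\to\R$, and $e^{-V}dy$ is a $\kappa$-strongly log-concave probability measure.
\end{enumerate}
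Neither marginal has to be smooth or unimodal, and $\mu_0$ may be singular. For the sharp dependence on $\sigma$ we add one more condition.
\begin{enumerate}
\item[(A3)] $m=b=1$, $\mu_0$ is $\kappa$-strongly log-concave, and $V\in C^2$ with $\nabla^2V\le\kappa I$.
\end{enumerate}

For a convex function $A:\R^d\to\R$ define
\[
 F_A(z)=\log\int e^{z\cdot y-A(y)}\mu_1(dy),\qquad
 k_A(x,dy)=e^{x\cdot y/\sigma^2-A(y)-F_A(x/\sigma^2)}\mu_1(dy).
\]
Let $Q^A$ be the path measure under which $X_0\sim\mu_0$, $X_1\sim k_A(X_0,\cdot)$, and the endpoints are joined by a bridge of $P$. Equivalently, $Q^A$ is the law of the controlled diffusion
\[
 dX_t=\sigma u_A(t,X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu_0,
\]
where
\[
 u_A(t,x)=\sigma\nabla_x\log\int
 \exp\Big(\frac{|y|^2}{2\sigma^2}-\frac{|y-x|^2}{2\sigma^2(1-t)}-A(y)\Big)\mu_1(dy).
\]
The control $u_A$ does not involve $\mu_0$.

We recall the structure of the solution of (S), from \cite[Section 2]{leo} and \cite[Theorems 2.1 and 4.2]{nutz}. It applies because the marginals have finite second moments and $\mu_1$ has finite entropy. The measure $P^*$ has the same bridges as $P$. Its endpoint law is the unique coupling whose density with respect to $\mu_0\otimes\mu_1$ has the form
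\[
 \exp\big(x\cdot y/\sigma^2-F^*(x/\sigma^2)-A^*(y)\big),
\]
and the two potentials are integrable. Let $\tilde\mu_0$ be the law of $X_0/\sigma^2$. The marginal constraints read
\begin{equation}\label{eq:system}
 A^*(y)=\log\int e^{z\cdot y-F^*(z)}\tilde\mu_0(dz),\qquad F^*=F_{A^*}.
\end{equation}
The first right-hand side is convex and finite almost everywhere, hence finite everywhere. So we may take \eqref{eq:system} to hold at all points. Then $A^*$ and $F^*$ are smooth and convex, and $P^*=Q^{A^*}$.

By the Bakry--\'Emery and Holley--Stroock criteria \cite[Chapter 5]{bgl}, each measure $\mu_1^\varphi$ with $\varphi$ convex satisfies
\[
 H(\nu|\mu_1^\varphi)\le\frac{\kappa b^2}{2}\int\Big|\nabla\log\frac{d\nu}{d\mu_1^\varphi}\Big|^2d\nu .
\]
It therefore also satisfies the Poincar\'e inequality with constant $\kappa b^2$. In particular $\mu_1$ is $\kappa b^2$-stable, and $0\le\nabla^2F_A\le\kappa b^2I$.

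Consider the usual semi-dual functional
\[
 \Psi(A)=\int A\,d\mu_1+\int F_A\,d\tilde\mu_0 .
\]
Let $A$ be convex, $C^1$ and of quadratic growth. We have $H(P^*|Q^A)=\int H(k_{A^*}(x,\cdot)|k_A(x,\cdot))\mu_0(dx)$ and $\mu_0k_{A^*}=\mu_1$. Hence
\begin{equation}\label{eq:risk}
 H(P^*|Q^A)=\Psi(A)-\Psi(A^*)\le\frac{\kappa b^2}{2}\|\nabla A-\nabla A^*\|_{L^2(\mu_1)}^2 .
\end{equation}

An \emph{estimator} is a measurable, possibly randomized rule that turns $n$ independent samples of $\mu_0$ into a Markov kernel $x\mapsto\widehat Q_x$, where $\widehat Q_x$ is a law on paths starting at $x$. The rule may use full knowledge of $\mu_1$. We put $\widehat Q=\int\widehat Q_x\,\mu_0(dx)$. Every method that learns a control from the samples is of this form. Finally, let
\[
 \mathcal W=\big\{\text{probability measures }e^{-U}dx:\ \tfrac12I\le\nabla^2U\le2I,\ \nabla U(0)=0\big\}.
\]
Every pair from $\mathcal W$ satisfies (A1)--(A3) with $\kappa=2$ and $R^2=2d$.

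We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $\sigma,\varepsilon\in(0,1]$ and put $L=2\kappa mbR/\sigma$.
\begin{enumerate}
\item[\rm(a)] Let $\mu_1$ satisfy {\rm(A2)}, and suppose that
\[
 n\ge(2d)^{C\kappa^2\sigma^{-4}\log(L/\varepsilon)} .
\]
Then there is an estimator, given by a feedback control, such that $\E H(P^*|\widehat Q)\le\varepsilon$ for every $\mu_0$ satisfying {\rm(A1)}.
\item[\rm(b)] If {\rm(A3)} is assumed as well, the same holds for
\[
 n\ge(2d)^{C\kappa^2\sigma^{-2}\log(L/\varepsilon)} .
\]
\item[\rm(c)] Let $\mu_1=\gamma$, $d\ge C$, $\varepsilon\le10^{-4}$ and $\sigma^{-2}\log(d/\varepsilon)\le d^{1/10}$. If an estimator satisfies $\E H(P^*|\widehat Q)\le\varepsilon$, or merely $\E\,\TV(P^*,\widehat Q)\le\sqrt\varepsilon$, for every $\mu_0\in\mathcal W$, then
\[
 n\ge d^{\,c\sigma^{-2}\log(d/\varepsilon)} .
\]
\end{enumerate}
\end{thm}

Parts (b) and (c) give \eqref{eq:main} for marginals in $\mathcal W$. The error is measured on the whole interval $[0,1]$, with no early stopping. In particular it controls the distance from $\widehat Q_1$ to $\mu_1$ in total variation, and hence in the maximum mean discrepancy used in \cite{nak}. The proof is given in Section \ref{sec:5}.

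\subsection{The estimator}

Theorem \ref{thm:entropy} will provide a finite family $\mathcal A$ of convex potentials that contains a good approximation of $A^*$. The norm in \eqref{eq:risk} is taken under the known marginal, so $\mathcal A$ can be fixed before any data are seen. The samples are used only to compare the values of $\Psi$ on $\mathcal A$. Algorithm \ref{alg} does this with medians of means.

\begin{algorithm}
\caption{Schr\"odinger bridge from samples of $\mu_0$}\label{alg}
\begin{algorithmic}[1]
\Input The measure $\mu_1$, the family $\mathcal A$, a number of blocks $B$, samples $x_1,\dots,x_n$ of $\mu_0$
\Output A feedback control
\State Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ samples each.
\For{$A\in\mathcal A$}
 \State Average $F_A(x_i/\sigma^2)$ over each block.
 \State $\widehat\Psi(A)\gets\int A\,d\mu_1+{}$the median of the $B$ averages.
\EndFor
\State Return $u_{\widehat A}$, where $\widehat A$ minimizes $\widehat\Psi$ over $\mathcal A$.
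\end{algorithmic}
\end{algorithm}

\section{Hard examples}\label{sec:4}

\subsection{Gaussian marginals: the plug-in bridge}

The standard estimator replaces $\mu_0$ by the empirical measure and solves (S) exactly. It needs exponentially many samples even in the simplest case.

We first record the solution for $\mu_0=\mu_1=\gamma$. By the product form recalled above, the endpoint law $\pi_\gamma$ of $P^*$ is Gaussian with cross-covariance $\varrho I$, where $\varrho\in(0,1)$ solves $1-\varrho^2=\sigma^2\varrho$. In particular,
\begin{equation}\label{eq:rho}
 2(1-\varrho)\le\sigma^2 .
\end{equation}

\begin{prop}
Let $\sigma=1$ and $\mu_0=\mu_1=\gamma$. Let $n\le e^{d/128}$, and let $x_1,\dots,x_n$ satisfy $|x_i|\le2\sqrt d$. If $A_n$ is the potential of the bridge from their empirical measure to $\gamma$, then $\TV(P^*,Q^{A_n})\ge c$.
\end{prop}

A Gaussian sample of this size meets the condition on $|x_i|$ with probability at least $1-e^{-d/4}$.

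\begin{proof}
Let $(X,Y)$ be the endpoints of the empirical bridge. Their mutual information is at most $\log n$, and $\nabla A_n(y)=\E[X|Y=y]$. So $|\nabla A_n|\le2\sqrt d$, and by \eqref{eq:subg},
\[
 \int y\cdot\nabla A_n\,d\gamma=\E\big[X\cdot\E[Y|X]\big]\le2\sqrt{2d\log n}\le d/4 .
\]
Put $T(x,y)=y\cdot(y+\nabla A_n(y)-x)$. Since $\varrho\ge1/2$, its mean under $\pi_\gamma$ is at most $3d/4$. Its mean under $\gamma\otimes k_{A_n}$ equals $d$, by integration by parts. The measure $k_{A_n}(x,\cdot)$ is $1$-stable, and its mean is within $2\sqrt d$ of $x$. By \eqref{eq:subg}, $T$ has second moment at most $Cd^2$ under both laws. The Cauchy--Schwarz inequality gives $d/4\le Cd\,\TV(P^*,Q^{A_n})^{1/2}$.
\end{proof}

\subsection{Random perturbations of a Gaussian}\label{sec:4.2}

In this subsection $d$ is larger than an absolute constant, $\beta=d^{1/10}$, and $k$ is an even integer with $2\le k\le d^{1/10}$. Fix a smooth function $\chi:[0,\infty)\to(0,\infty)$ that is constant near $0$, with $\chi(s)\ge s$ everywhere and $\chi(s)=s$ for $s\ge1/2$. Put
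\[
 \phi(x)=\frac{x}{\sqrt d\,\chi(|x|/\sqrt d)} .
\]
Then $|\phi|\le1$, and $\phi(x)=x/|x|$ for $|x|\ge\sqrt d/2$. For unit vectors $w$ we have $|\partial_w\phi|\le C/\sqrt d$ and $|\partial_w^2\phi|\le C/d$.

Let $G$ be a standard Gaussian tensor in $(\R^d)^{\otimes k}$ and put $h_G(x)=\beta\langle G,\phi(x)^{\otimes k}\rangle$. This Gaussian field has covariance
\[
 \Gamma(x,x')=\beta^2(\phi(x)\cdot\phi(x'))^k\ge0 .
\]
Define the random probability measure
\[
 \mu_G(dx)=Z_G^{-1}e^{h_G(x)-\Gamma(x,x)/2}\gamma(dx),
\]
where $Z_G$ is the normalizing constant. We compare two laws for $(G,X_1,\dots,X_N)$.
\begin{itemize}
\item Under $\mathbf P$, the tensor $G$ is standard Gaussian and, given $G$, the $X_i$ are independent with law $\mu_G$.
\item Under $\mathbf Q$, the $X_i$ are independent with law $\gamma$, and $G=G_0+\beta\sum_i\phi(X_i)^{\otimes k}$ with an independent standard Gaussian tensor $G_0$.
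\end{itemize}
Since $\Gamma\ge0$, under $\mathbf Q$ we have
\begin{equation}\label{eq:plant}
 h_G(y)\ge h_{G_0}(y)+\Gamma(X_i,y)\qquad\text{for all }y\text{ and }i .
\end{equation}

\begin{lem}\label{lem:plant}
We have $\mathbf P(\mu_G\notin\mathcal W)\le e^{-d}$. If $N\le2d^{k/16}$, then $\TV(\mathbf P,\mathbf Q)\le2d^{-k/16}$.
\end{lem}

\begin{proof}
Let $|G|_*$ be the supremum of $\langle G,w_1\otimes\dots\otimes w_k\rangle$ over unit vectors $w_i$. It is at most twice the maximum over $k$-tuples from a $1/(2k)$-net of the sphere. The net can be chosen so that there are at most $(5k)^{dk}$ tuples. A union bound gives $|G|_*\le Ck\sqrt d$ with probability at least $1-e^{-d}$. On this event, for every unit vector $w$,
\[
 |\partial_w^2h_G|\le C\beta k^2|G|_*/d\le Cd^{-1/10}.
\]
Also $|\partial_w^2[\Gamma(x,x)]|\le C\beta^2k^2/d$. Both functions have zero gradient at the origin. Hence $\mu_G\in\mathcal W$.

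Let $\omega$ be a coordinate of a uniform point on the unit sphere. Its even moments are bounded by those of a centered Gaussian of variance $1/d$. Therefore
\[
 \theta:=\sup_{x'}\int(e^{\Gamma(x,x')}-1)\gamma(dx)
 \le\beta^2\,\E\big[\omega^ke^{\beta^2\omega^2}\big]
 \le2\beta^2(2k/d)^{k/2}\le d^{-k/4}.
\]
The formula for the density of a shifted Gaussian gives
\[
 \log\frac{d\mathbf Q}{d\mathbf P}=N\log Z_G-\sum_{i<j}\Gamma(X_i,X_j)\le N(Z_G-1).
\]
Integrating first over $G_0$, we get
\[
 \E_{\mathbf Q}Z_G=\int\E_{\mathbf Q}\exp\Big(\sum_i\Gamma(X_i,x)\Big)\gamma(dx)\le(1+\theta)^N .
\]
As $N\theta\le1$, it follows that $H(\mathbf Q|\mathbf P)\le2N^2\theta$. Pinsker's inequality completes the proof.
\end{proof}

A first consequence is that the measures in $\mathcal W$ cannot themselves be learned from quasi-polynomially many samples. The terminal law of an approximate bridge is an estimate of $\mu_1$. So Theorem \ref{thm:main}(a) has no counterpart when $\mu_0$ is known and $\mu_1$ is given by samples.

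\begin{prop}
Let $d\ge C$ and $1\le n\le\exp(d^{1/10})$. No estimate $\widehat\mu$ based on $n$ samples of $\mu$ satisfies $\E\,\TV(\widehat\mu,\mu)\le1/10$ for all $\mu\in\mathcal W$.
\end{prop}

\begin{proof}
Suppose that such an estimate exists. Take $N=n$ and $k=2\lfloor d^{1/10}/2\rfloor$, so that $\TV(\mathbf P,\mathbf Q)=o(1)$ as $d\to\infty$. Compute $\widehat\mu$ from $X_1,\dots,X_n$ and draw $Y\sim\widehat\mu$.

Under $\mathbf Q$ the sample comes from $\gamma\in\mathcal W$. So the law of $(G,Y)$ is within $1/10+o(1)$ of the law of an independent standard Gaussian pair. For such a pair, $h_G(Y)>0$ has probability $1/2$. Thus $\mathbf P(h_G(Y)>0)\le0.6+o(1)$.

Under $\mathbf P$, the law of $(G,Y)$ is within $1/10+e^{-d}$ of that of $(G,X_1)$. By \eqref{eq:plant}, $\mathbf Q(h_G(X_1)>0)=1-o(1)$. Thus $\mathbf P(h_G(Y)>0)\ge0.9-o(1)$, which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:5}

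Steps (i)--(iv) prove (a) and (b), and Step (v) proves (c).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step (i). We describe $A^*$. The map $\nabla F^*$ is $\kappa b^2$-Lipschitz, and $\nabla F^*(X_0/\sigma^2)=\E_{P^*}[X_1|X_0]$. Hence $|\nabla F^*(0)|\le R+\kappa b^2R/\sigma^2$, and
\[
 |\nabla F^*(z)|\le L^C(1+|z|).
\]
By (A1), $\tilde\mu_0$ is a mixture of $m$ measures that are $\kappa\sigma^{-4}$-stable and have second moments at most $R^2\sigma^{-4}$. Repeating a component if necessary, we may take all weights positive. Multiply each component by $e^{-F^*}$ and normalize, and call the results $\nu_1,\dots,\nu_m$. These measures are $\kappa_0$-stable with
\begin{equation}\label{eq:k0}
 \kappa_0=\kappa\sigma^{-4}.
\end{equation}
By Lemma \ref{lem:mean}, their means have norm at most $R_1:=L^C$. We take $C$ so large that $R_1^2\ge bR^2$.

Write $\bar\Lambda_\nu=\Lambda_\nu-\int\Lambda_\nu\,d\mu_1$. By \eqref{eq:system}, up to an additive constant,
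\begin{equation}\label{eq:softmax}
 A^*=\log\sum_{i=1}^m\exp(c_i+\bar\Lambda_{\nu_i})
\end{equation}
for some real numbers $c_i$ with $\max_ic_i=0$.

Step (ii). Under (A3) we improve \eqref{eq:k0} to
\begin{equation}\label{eq:k0b}
 \kappa_0=\kappa\sigma^{-2},
\end{equation}
by the argument of Chewi and Pooladian \cite{chewi}. Put $\alpha=\sup_y\|\nabla^2A^*(y)\|_{\rm op}$, which is finite by Step (i). The negative log-density of $k_{A^*}(x,\cdot)$ has Hessian at most $(\kappa+\alpha)I$. So the Cram\'er--Rao inequality gives $\nabla^2F^*\ge(\kappa+\alpha)^{-1}I$. Hence $\nu_1$ is $(1/s)$-strongly log-concave with
\[
 s=\frac{\sigma^4}{\kappa}+\frac1{\kappa+\alpha}.
\]
Therefore $\alpha\le1/s$, and $s\ge\sigma^4/\kappa+s/(1+\kappa s)$. This implies $\kappa s^2\ge\sigma^4/\kappa$, which proves \eqref{eq:k0b}.

It remains, for both (a) and (b), to show that $(2d)^{C\kappa\kappa_0\log(L/\varepsilon)}$ samples suffice.

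Step (iii). We construct $\mathcal A$. By Caffarelli's contraction theorem \cite{caf}, $e^{-V}dy$ is the image of $\gamma$ under a $\sqrt\kappa$-Lipschitz map. Let $\eta\in(0,1)$. Apply Theorem \ref{thm:entropy} to this measure, with parameters $\kappa_0$, $\kappa_1=\kappa$, $R_1$ and $\delta=\eta^2$, to obtain a set $\mathcal N$. Let $\mathcal A$ consist of all functions
\[
 A=\log\sum_{i=1}^m\exp(c_i'+\bar\Lambda_{\nu_i'}),\qquad
 \nu_i'\in\mathcal N,\quad c_i'\in\eta\mathbb Z\cap[-4/\eta,0].
\]
This family does not depend on $\mu_0$. Its members are smooth and convex, and
\begin{equation}\label{eq:growth}
 |\nabla A(y)|\le R_1+\kappa_0|y|,\qquad A\in\mathcal A\cup\{A^*\}.
\end{equation}

Choose $A\in\mathcal A$ so that $\nu_i'$ approximates $\nu_i$ as in Theorem \ref{thm:entropy}, and $c_i'$ is within $\eta$ of $\max\{c_i,-3/\eta\}$. Let $E$ be the set of points at which, for every $i$,
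\[
 |\nabla\Lambda_{\nu_i}-\nabla\Lambda_{\nu_i'}|\le\eta,\qquad
 |\bar\Lambda_{\nu_i}-\bar\Lambda_{\nu_i'}|\le\eta,\qquad
 |\bar\Lambda_{\nu_i}|\le1/\eta .
\]
The inequalities of Poincar\'e and Chebyshev give $\mu_1(E^c)\le L^C\eta^2$.

Write $\nabla A^*=\sum_iw_i\nabla\Lambda_{\nu_i}$, where $w_i(y)$ is the share of the $i$th term in the sum \eqref{eq:softmax}. Define $w_i'$ in the same way for $A$. Consider a point of $E$. If $c_i<-3/\eta$, comparison with an index $i_0$ such that $c_{i_0}=0$ shows that $w_i,w_i'\le e^{4-1/\eta}\le C\eta$. For every other $i$, the exponents in $A^*$ and $A$ differ by at most $2\eta$. Hence $\sum_i|w_i-w_i'|\le Cm\eta$, and
\[
 |\nabla A(y)-\nabla A^*(y)|\le\eta+Cm\eta\,(R_1+\kappa_0|y|),\qquad y\in E .
\]
On $E^c$ we use \eqref{eq:growth}, the Cauchy--Schwarz inequality, and the fourth moment bound \eqref{eq:subg} for $\mu_1$. Altogether, $\|\nabla A-\nabla A^*\|^2_{L^2(\mu_1)}\le L^C\eta$.

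Take $\eta=\varepsilon L^{-C}$ with $C$ large. Then \eqref{eq:risk} and Theorem \ref{thm:entropy} give
\begin{equation}\label{eq:net}
 \min_{A\in\mathcal A}H(P^*|Q^A)\le\varepsilon/4,\qquad
 \log|\mathcal A|\le(2d)^{C\kappa\kappa_0\log(L/\varepsilon)} .
\end{equation}

Step (iv). We analyze Algorithm \ref{alg}. For $A\in\mathcal A$, the vector $\nabla F_A(0)$ is the mean of $\mu_1^A$. Its norm is at most $L^C$, by Lemma \ref{lem:mean} and \eqref{eq:growth}. Thus $|F_A(z)-F_A(0)|\le L^C(1+|z|^2)$. Apply \eqref{eq:subg} to the components of $\tilde\mu_0$, and use \eqref{eq:risk} with \eqref{eq:growth}. We find a number $K=L^C$ such that
\[
 \operatorname{Var}_{\tilde\mu_0}(F_A)\le K,\qquad H(P^*|Q^A)\le K,\qquad A\in\mathcal A .
\]
Take $B=\lceil8\log(4K|\mathcal A|/\varepsilon)\rceil$ and suppose that $\lfloor n/B\rfloor\ge64K/\varepsilon^2$. By Chebyshev's inequality, a block average is farther than $\varepsilon/4$ from its mean with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-B/8}$. So with probability at least $1-\varepsilon/(4K)$ we have $|\widehat\Psi-\Psi|\le\varepsilon/4$ on all of $\mathcal A$.

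On this event $H(P^*|Q^{\widehat A})\le3\varepsilon/4$, by \eqref{eq:risk} and \eqref{eq:net}. The complementary event contributes at most $\varepsilon/4$ to the expectation. By \eqref{eq:net}, the condition on $n$ holds once $n\ge(2d)^{C\kappa\kappa_0\log(L/\varepsilon)}$. This proves (a) and (b).

Step (v). By Pinsker's and Jensen's inequalities, it suffices to consider an estimator with $\E\,\TV(P^*,\widehat Q)\le\sqrt\varepsilon$ for all $\mu_0\in\mathcal W$. Use the construction of Section \ref{sec:4.2} with
\[
 k=2\Big\lfloor\frac{\log(d/\varepsilon)}{40\sigma^2}\Big\rfloor,\qquad N=n+1 .
\]
For large $d$ we have $2\le k\le d^{1/10}$, and
\[
 k\ge\frac{\log(d/\varepsilon)}{40\sigma^2},\qquad
 \beta e^{-2\sigma^2k}\ge\varepsilon^{1/10},\qquad
 2d^{-k/16}\le\varepsilon,\qquad e^{-d}\le\varepsilon .
\]
Suppose that $n\le d^{k/16}$. Run the estimator on $X_1,\dots,X_n$. Start the resulting process at $X:=X_{n+1}$, and let $Y$ be its endpoint. The same rule produces $Y$ under $\mathbf P$ and $\mathbf Q$. By Lemma \ref{lem:plant}, the two extended laws are within $\varepsilon$ in total variation.

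Under $\mathbf P$, if $\mu_G\in\mathcal W$, the conditional law of $Y$ given $G$ is within $\sqrt\varepsilon$ of $\mu_1=\gamma$. Hence
\begin{equation}\label{eq:upper}
 \mathbf P(h_G(Y)>0)\le\tfrac12+\sqrt\varepsilon+\varepsilon .
\end{equation}

Under $\mathbf Q$ the sample and $X$ come from $\gamma\in\mathcal W$, so the law of $(X,Y)$ is within $\sqrt\varepsilon$ of $\pi_\gamma$. Moreover $G_0$ is independent of $(X,Y)$. By \eqref{eq:plant},
\[
 \mathbf Q(h_G(Y)>0)\ge\int\Phi\big(\beta\,(\phi(x)\cdot y/|y|)^k\big)\,\pi_\gamma(dx,dy)-\sqrt\varepsilon .
\]
The integrand is at least $1/2$, because $k$ is even. By \eqref{eq:rho} and the law of large numbers, the event
\[
 |x|\ge0.9\sqrt d,\qquad|y|\ge0.9\sqrt d,\qquad|x-y|^2\le1.2\,\sigma^2d
\]
has $\pi_\gamma$-probability at least $1/2$ for large $d$, uniformly in $\sigma$. On this event,
\[
 \frac{\phi(x)\cdot y}{|y|}=\frac{x\cdot y}{|x||y|}\ge1-\frac{|x-y|^2}{2|x||y|}\ge1-\tfrac34\sigma^2\ge e^{-2\sigma^2}.
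\]
So the integrand there is at least $\Phi(\varepsilon^{1/10})\ge\frac12+\frac13\varepsilon^{1/10}$. Therefore
\begin{equation}\label{eq:lower}
 \mathbf Q(h_G(Y)>0)\ge\tfrac12+\tfrac16\varepsilon^{1/10}-\sqrt\varepsilon .
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower} gives $\varepsilon^{1/10}\le24\sqrt\varepsilon$, which is false for $\varepsilon\le10^{-4}$. Hence
\[
 n>d^{k/16}\ge d^{\,\sigma^{-2}\log(d/\varepsilon)/640},
\]
and (c) follows.
\end{proof}

\end{document}
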